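\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\medskip}
\allowdisplaybreaks[1]

\begin{document}

\title{Wholesale margins and the stable compensation of suppliers in distribution chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-retailer-supplier game, retailers buy one product from two or more suppliers under quantity discounts and supply quotas, and cooperating suppliers pool their technologies. We ask what share of its marginal contribution each supplier can be paid in the core. The answer depends on the supplier's Lerner index $\mu_j$, its smallest relative margin of wholesale price over unit cost. When production and wholesale bills are concave, shares $s_j\geq 0$ can be paid in every chain with the given indices if and only if $s_j\leq\mu_j$ for all $j$ and $\sum_j s_j\leq 1$. Without concavity these conditions do not suffice, but they do once the second is tightened to $\sum_j s_j\leq 1-1/\sqrt2$. Hence some core allocation always pays every supplier whose marginal contribution is positive. With unbounded production the entire marginal contributions can be paid. We also show that two allocations previously proposed for these games can lie outside the core.

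\bigskip\noindent\textbf{Key words:} distribution chains, quantity discounts, core, marginal contributions, Lerner index

\noindent\textbf{AMS Subject classification:} 91A12, 90B06
\end{abstract}

\section{Introduction}

A supplier who cooperates with its retailers gives up its wholesale margin and shares its technology. It will expect a part of the joint profit in return. A stable allocation never pays a firm more than its marginal contribution, so it is natural to ask how much of that amount the suppliers can actually receive.

The relation between marginal contributions and the core has been studied in several models. Shapley (1971) showed that in a convex game each player attains its marginal contribution at some core allocation. Demange (1982) and Leonard (1983) proved that in an assignment game a whole side of the market does so at once. Ausubel and Milgrom (2002) obtained the same conclusion for bidders who are substitutes. Atay et al. (2021) exhibited a matching market whose middlemen can attain their marginal contributions separately but not together. Gr\"af et al. (2021) studied payments obtained by scaling marginal contributions with individual factors. For a single technology with increasing returns, Mas-Colell (1980) and Moulin (1987) studied a core allocation, the constant returns equivalent allocation, that will be our point of departure.

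For distribution chains, Guardiola et al. (2007) considered one supplier and compensated it by charging all retailers the same amount. Bekolli et al. (2023) proposed a related compensation for a farmer who sells through several distributors. The work closest to ours is Guardiola et al. (2023), which introduced multi-retailer-supplier games (MRS-games). Its altruistic allocation gives all the profit to the retailers, and its Supplier Compensation allocation (SC-allocation) transfers a common amount from each retailer to the suppliers. That paper aims to reward the suppliers who are needed. However, the SC-allocation pays no supplier a positive amount as soon as one supplier is dispensable, and we will see that it need not be stable. We know of no earlier result guaranteeing that a needed supplier can be paid anything in the core of an MRS-game.

We give such a guarantee in terms of the suppliers' margins. Let $\Delta_j$ be the marginal contribution of supplier $j$, and let $\mu_j$ be the smallest value of $(w_j-c_j)/w_j$ over its range of production, where $w_j$ is its wholesale price and $c_j$ its unit cost. The margins matter because a coalition that excludes a supplier may still buy from it, but only at the wholesale price. For chains with at least two suppliers, our results are the following.

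\begin{itemize}
\item With concave bills, the payments $s_j\Delta_j$ belong to a core allocation in every chain with indices $\mu$ if and only if $0\leq s_j\leq\mu_j$ for all $j$ and $\sum_j s_j\leq1$ (Theorem \ref{th:concave}). In particular, the largest share that can be guaranteed to one supplier is exactly its index.
\item With arbitrary discounts, $0\leq s_j\leq\mu_j$ and $\sum_j s_j\leq 1-1/\sqrt2$ suffice. So do $0\leq s_j\leq\mu_j/2$ and $\sum_j s_j\leq1/2$ (Theorem \ref{th:general}). All needed suppliers can therefore be paid simultaneously, and the nucleolus pays them.
\item With unbounded production, all payments between $0$ and $\Delta_j$ are stable (Theorem \ref{th:unbounded}).
\end{itemize}

The guaranteed shares do not depend on the number of retailers, and revenues need not be concave.

Section 2 recalls the model. Section 3 shows that the altruistic allocation can be unstable and replaces it with a stable one. Sections 4, 5 and 6 treat concave bills, arbitrary discounts and unbounded production, respectively. Section 7 lists what remains open.

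\section{Preliminaries}

For a vector $x$ and a set $R$ of indices we write $x(R)=\sum_{i\in R}x_i$, and for a real number $a$ we write $a^+=\max\{a,0\}$.

We use the theorem of Bondareva (1963) and Shapley (1967) in the following form. Let $\tilde v$ be a real function on the nonempty subsets of a finite set $N$. Then there are a vector $x\in\mathbb R^N$, an integer $L\geq1$, and a finite list of nonempty sets $R_t$ in which each element of $N$ appears exactly $L$ times, such that
\begin{equation}\label{eq:BS}
x(R)\geq\tilde v(R)\ \text{ for all }\emptyset\neq R\subseteq N,\qquad L\,x(N)=\sum_t\tilde v(R_t).
\end{equation}
This is duality for the linear program that minimizes $x(N)$ subject to these inequalities: the dual has a rational optimal vertex, and $L$ clears its denominators. Lists may always contain repetitions.

Following Guardiola et al. (2023), an \emph{MRS-situation} has a set $N=\{1,\dots,n\}$ of retailers, a set $M=\{1,\dots,m\}$ of suppliers, and the data below. We assume $m\geq2$ throughout.

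\begin{itemize}
\item Supplier $j$ has a unit cost $c_j$ and a wholesale price $w_j$. Both are continuous and nonincreasing on $[0,\infty)$, and $0<c_j<w_j$. The \emph{bills} $C_j(q)=c_j(q)q$ and $W_j(q)=w_j(q)q$ are nondecreasing.
\item Retailer $i$ has a continuous nonincreasing selling price $p_i$, with $p_i(0)>w_j(0)$ for all $j$ and $p_i(q_i^*)=0$ for some $q_i^*>0$. Its revenue is $r_i(q)=p_i(q)q$.
\item Retailer $i$ may order at most $\overline q_{ij}\geq0$ from supplier $j$, whose capacity is $\overline q_j=\sum_i\overline q_{ij}>0$.
\end{itemize}

A set used as a subscript of $q$ or $\overline q$ denotes summation, as in $q_{RS}=\sum_{i\in R}\sum_{j\in S}q_{ij}$. The feasible orders of $R\subseteq N$ form the set
\[
\mathbb Q^R=\{q\in\mathbb R_+^{R\times M}: q_{ij}\leq\overline q_{ij}\text{ and }q_{iM}\leq q_i^*\text{ for all }i\in R,\ j\in M\}.
\]
A group $S$ of suppliers produces at unit cost $c_S=\min_{j\in S}c_j$. We put $C_S(q)=c_S(q)q$ and $C_\emptyset(0)=0$. The \emph{MRS-game} is given by $v(\emptyset,S)=0$ and
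\begin{equation}\label{eq:v}
v(R,S)=\max_{q\in\mathbb Q^R}\Big\{\sum_{i\in R}r_i(q_{iM})-C_S(q_{RS})-\sum_{j\notin S}W_j(q_{Rj})\Big\}.
\end{equation}
Let $V=v(N,M)$. The \emph{core} consists of the pairs $(x,y)\in\mathbb R^N\times\mathbb R^M$ with $x(N)+y(M)=V$ and $x(R)+y(S)\geq v(R,S)$ for all $R\subseteq N$ and $S\subseteq M$.

\begin{definition}
The marginal contribution and the Lerner index of supplier $j$ are
\[
\Delta_j=V-v(N,M\setminus\{j\}),\qquad \mu_j=\min_{0\leq q\leq\overline q_j}\frac{w_j(q)-c_j(q)}{w_j(q)}\in(0,1).
\]
A vector of shares $s\in\mathbb R_+^M$ is stable if some core allocation $(x,y)$ has $y_j=s_j\Delta_j$ for all $j\in M$.
\end{definition}

The index is that of Lerner (1934), with unit cost in place of marginal cost. Since unit costs are nonincreasing, for $S\subseteq T\subseteq M$ and $q\in\mathbb Q^R$ we have
\begin{equation}\label{eq:pool}
C_T(q_{RT})\leq C_S(q_{RS})+\sum_{j\in T\setminus S}(1-\mu_j)W_j(q_{Rj}).
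\end{equation}
In particular $v(R,S)$ is nondecreasing in $S$. The core constraints for $(\emptyset,\{j\})$ and $(N,M\setminus\{j\})$ give $0\leq y_j\leq\Delta_j$.

\section{A stable allocation without compensation}

The altruistic allocation $x^a$ takes an optimal order of the grand coalition, charges each retailer the resulting unit cost, and gives the suppliers zero. The SC-allocation subtracts
\[
\beta=\min_{\emptyset\neq R\subseteq N,\ j\in M}\frac{x^a(R)-v(R,M\setminus\{j\})}{|R|}
\]
from every retailer and divides $n\beta$ among the suppliers in proportion to output. Taking $R=N$ shows that $\beta\leq0$ whenever some $\Delta_j$ vanishes. Guardiola et al. (2023, proof of Theorem 4.5 and Proposition 5.2) assert that both allocations are in the core. The next example shows that this can fail.

\begin{example}\label{ex:altruistic}\rm
There are two retailers, with $p_1(q)=200-q$ and $p_2(q)=5-q/2$, and two suppliers, with $C_j(q)=\min\{3q,294\}$ and $W_j(q)=4q$. All quotas equal $200$. Total revenue minus $294$ has the unique maximizing sales $(100,5)$ and the maximum $9718.5$. Total revenue minus $3$ per unit has the maximum $9704.25$. So the grand coalition sells $(100,5)$, at unit cost $294/105=2.8$, and
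\[
x_2^a=5\,(2.5-2.8)=-1.5<2=v(\{2\},\{1\}).
\]
Thus $x^a$ is not in the core. Moreover $\beta\leq-3.5$, so the SC-allocation gives the suppliers a negative total and is not in the core either.
\end{example}

The difficulty lies in Lemma 4.4 of that paper, whose proof treats each retailer's part of a jointly optimal order as individually optimal. The conclusion that the core is nonempty is nevertheless true, as the construction of Mas-Colell (1980) and Moulin (1987) shows.

Let $\overline z_i=\min\{q_i^*,\overline q_{iM}\}$, and choose $\lambda\geq0$ such that the numbers
\[
\pi_i=\max_{0\leq z\leq\overline z_i}\{r_i(z)-\lambda z\}
\]
satisfy $\pi(N)=V$. This is possible because $\pi(N)$ is continuous in $\lambda$, is at least $V\geq0$ at $\lambda=0$, and vanishes for large $\lambda$. We keep $\lambda$ and $\pi$ fixed. For $0\leq z\leq\overline z_i$, let
\[
\rho_i(z)=\pi_i-\max_{0\leq z'\leq z}\{r_i(z')-\lambda z'\}\geq0.
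\]
This is what retailer $i$ loses, at the price $\lambda$, if its sales are limited to $z$.

A \emph{plan} $t$ consists of a nonempty set $R_t\subseteq N$, a set $S_t\subseteq M$ and an order $q^t\in\mathbb Q^{R_t}$. We use the following notation.
\begin{itemize}
\item $z_{it}=q^t_{iM}$, $z_t=\sum_{i\in R_t}z_{it}$ and $\lambda_t=\min\{\lambda,c_M(z_t)\}$.
\item $B_t^j=W_j(q^t_{R_tj})$ if $j\notin S_t$, and $B_t^j=0$ if $j\in S_t$.
\item The \emph{slack} $\sigma_t$ is $\pi(R_t)$ minus the profit of the plan, that is, minus the objective in (\ref{eq:v}) for $(R_t,S_t)$ at $q^t$.
\item The \emph{net slack} is $\ell_t=\sigma_t-\sum_{j\in M}\mu_jB_t^j$.
\end{itemize}

The next lemma is the classical argument for the stability of $\pi$, with a remainder term that we need in Section 5.

\begin{lemma}\label{lem:cre}
Every plan $t$ satisfies
\[
\ell_t\ \geq\ \sum_{i\in R_t}\big(\pi_i-r_i(z_{it})+\lambda_tz_{it}\big)\ \geq\ \sum_{i\in R_t}\rho_i(z_{it})\ \geq\ 0.
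\]
\end{lemma}

\begin{proof}
The first inequality follows from (\ref{eq:pool}) with $T=M$ and from $c_M(z_t)\geq\lambda_t$. If $\lambda_t=\lambda$, the second holds term by term.

Suppose then that $\lambda_t=c_M(z_t)<\lambda$. Put $z_{it}=0$ for $i\notin R_t$, let $z_i^0$ attain $\pi_i$, and let $z_i'=\max\{z_{it},z_i^0\}$. For every $i\in N$,
\[
r_i(z_i')-\lambda_tz_i'\geq r_i(z_{it})-\lambda_tz_{it}+\rho_i(z_{it}).
\]
Indeed, if $z_{it}\geq z_i^0$ then $z_i'=z_{it}$ and $\rho_i(z_{it})=0$. Otherwise, moving from $z_{it}$ up to $z_i^0$ gains at least $\rho_i(z_{it})$ at the price $\lambda$, and hence also at the lower price $\lambda_t$. The grand coalition can sell $z'$ at a unit cost of at most $\lambda_t$, so the left-hand sides add up to at most $V=\pi(N)$. We conclude by cancelling the terms $\rho_i(0)=\pi_i$ for $i\notin R_t$.
\end{proof}

\begin{proposition}\label{prop:zero}
In every MRS-game, $(\pi,0)$ is a core allocation.
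\end{proposition}

\begin{proof}
We have $\pi(N)=V$. If $R\neq\emptyset$, an optimal plan $t$ for $(R,S)$ gives $\pi(R)-v(R,S)=\sigma_t\geq\ell_t\geq0$.
\end{proof}

\section{Compensation of suppliers with concave bills}

We say that an MRS-situation has \emph{concave bills} if all the functions $C_j$ and $W_j$ are concave, as with incremental discounts. Then each $C_S$ is concave, being a minimum of concave functions. Before characterizing the shares that can be guaranteed in this case, we prove two lemmas that hold in every MRS-situation.

\begin{definition}
Let $k\in M$ and let $L\geq1$ be an integer. An $L$-cover without $k$ is a finite list of plans, all with $S_t=M\setminus\{k\}$, such that each retailer belongs to at least $L$ of the sets $R_t$.
\end{definition}

The first lemma lets us treat the suppliers one at a time. Each supplier is credited with its own margin and with a fraction $h_k$ of the net slack.

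\begin{lemma}\label{lem:criterion}
Let $s,h\in\mathbb R_+^M$ with $h(M)\leq1$. Suppose that, for all $k$ and $L$, every $L$-cover without $k$ satisfies
\begin{equation}\label{eq:criterion}
s_kL\Delta_k\leq h_k\sum_t\ell_t+\mu_k\sum_tB_t^k.
\end{equation}
Then $s$ is stable.
\end{lemma}

\begin{proof}
Let $y_j=s_j\Delta_j$, and apply (\ref{eq:BS}) to $\tilde v(R)=\max_{S\subseteq M}\{v(R,S)-y(S)\}$. The resulting pair $(x,y)$ satisfies all the core inequalities, including $x(N)+y(M)\geq V$. It remains to prove the reverse inequality.

Complete each $R_t$ to a plan by choosing a set $S_t$ that attains $\tilde v(R_t)$ and an optimal order. Let $K_j$ be the number of plans with $j\in S_t$. Since $\sum_t\pi(R_t)=LV$,
\begin{equation}\label{eq:gap}
L\big(x(N)+y(M)-V\big)=\sum_{k\in M}(L-K_k)y_k-\sum_t\sigma_t.
\end{equation}
Suppose that $K_k<L$. Take the plans with $k\notin S_t$, and enlarge their sets of suppliers to $M\setminus\{k\}$ without changing the orders. This gives an $(L-K_k)$-cover without $k$. The enlargement preserves $B_t^k$ and, by (\ref{eq:pool}), does not increase $\ell_t$. All net slacks and bills are nonnegative, so (\ref{eq:criterion}) yields
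\[
(L-K_k)y_k\leq h_k\sum_t\ell_t+\mu_k\sum_tB_t^k,
\]
where the sums now run over all the original plans. This inequality is trivial if $K_k\geq L$. Summing it over $k$ shows that (\ref{eq:gap}) is at most zero.
\end{proof}

When a cover without $k$ is fixed, we abbreviate
\[
\Delta=\Delta_k,\quad \mu=\mu_k,\quad B_t=B_t^k,\quad B=\sum_tB_t,\quad \ell=\sum_t\ell_t,
\]
so that $\sigma_t=\ell_t+\mu B_t$. We write $\hat c$ and $\hat C$ for the unit cost and the bill of $M\setminus\{k\}$. In plan $t$, retailer $i$ orders $b_{it}=q^t_{ik}$ from supplier $k$ and $a_{it}=z_{it}-b_{it}$ from the others. The totals over $R_t$ are $b_t$ and $a_t$.

Every plan for $(N,M\setminus\{k\})$ has slack at least $\Delta$. We will therefore prove (\ref{eq:criterion}) by rearranging the orders in a cover into plans that serve all retailers. The second lemma provides the rearrangement.

\begin{lemma}\label{lem:queue}
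Number the plans of an $L$-cover without $k$ by consecutive integers ending at $L$, so that $b_t$ is nondecreasing in $t$. (Some numbers may be zero or negative.) There are distinct plans $t_1,\dots,t_L$, called leaders, and for each retailer $i$ there are distinct plans $u_{i1},\dots,u_{iL}$ containing $i$, such that:
\begin{description}
\item[(Q1)] $t_\tau\leq\tau$ and $u_{i\tau}\leq\tau$;
\item[(Q2)] $a_{u_{i\tau}}\leq a_{t_\tau}$;
\item[(Q3)] if $t_\tau$ contains $i$, then $t_\tau\in\{u_{i1},\dots,u_{i\tau}\}$.
\end{description}
\end{lemma}

\begin{proof}
We proceed in rounds $\tau=1,\dots,L$. Only $L-\tau$ plans have a number above $\tau$, so each retailer belongs to at least $\tau$ plans $t\leq\tau$. Let $t_\tau$ maximize $a_t$ among the plans $t\leq\tau$ that are not yet leaders. If $t_\tau$ contains $i$ and $i$ has not used it, put $u_{i\tau}=t_\tau$. Otherwise, let $u_{i\tau}$ be any plan $t\leq\tau$ that contains $i$ and that $i$ has not used. One exists because $i$ has used only $\tau-1$ plans.

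Properties (Q1) and (Q3) hold by construction. By (Q3) for the earlier rounds, $u_{i\tau}$ is not an earlier leader. It was therefore a candidate for $t_\tau$, which gives (Q2).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:concave}
Let $m\geq2$, $(\mu_j)_{j\in M}\in(0,1)^M$ and $s\in\mathbb R_+^M$. The shares $s$ are stable in every MRS-situation with concave bills and Lerner indices $(\mu_j)_{j\in M}$ if and only if they satisfy:
\begin{description}
\item[(LB)] Lerner bound. $s_j\leq\mu_j$ for all $j\in M$.
\item[(TB)] Total bound. $s(M)\leq1$.
\end{description}
\end{theorem}

\begin{proof}
Necessity is shown in Examples \ref{ex:LB} and \ref{ex:TB} below. For sufficiency, we prove that every $L$-cover without $k$ satisfies
\begin{equation}\label{eq:concave}
L\Delta\leq\ell+B.
\end{equation}
By (LB), this gives (\ref{eq:criterion}) with $h_k=s_k$, and by (TB), Lemma \ref{lem:criterion} applies.

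Let $\alpha_t$ and $\omega_t$ be the right derivatives of $\hat C$ at $a_t$ and of $W_k$ at $b_t$. They are finite and nonnegative. Let $F_t=\hat C(a_t)-\alpha_ta_t$ and $G_t=B_t-\omega_tb_t$. By concavity, $F_t,G_t\geq0$ and
\begin{equation}\label{eq:tangent}
\hat C(q)\leq F_t+\alpha_tq,\qquad W_k(q)\leq G_t+\omega_tq\qquad\text{for all }q\geq0.
\end{equation}
For $i\in R_t$, put $g_{it}=\pi_i-r_i(z_{it})+\alpha_ta_{it}+(1-\mu)\omega_tb_{it}$. Then
\begin{equation}\label{eq:split}
\ell_t=F_t+(1-\mu)G_t+\sum_{i\in R_t}g_{it}.
\end{equation}
Some $g_{it}$ may be negative. Nevertheless,
\begin{equation}\label{eq:subset}
\sum_{i\in I}g_{it}\leq\ell_t\qquad\text{for all }I\subseteq R_t.
\end{equation}
For $I=R_t$ this is clear. Otherwise, by (\ref{eq:tangent}) and (\ref{eq:split}), the difference $\ell_t-\sum_{i\in I}g_{it}$ is at least the net slack of the plan obtained from $t$ by deleting the retailers in $I$. That net slack is nonnegative by Lemma \ref{lem:cre}.

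Apply Lemma \ref{lem:queue}. For each round $\tau$, form the plan for $(N,M\setminus\{k\})$ in which retailer $i$ repeats its order from plan $u_{i\tau}$. Bound its two bills by (\ref{eq:tangent}), using $t_\tau$ for $\hat C$ and $\tau$ for $W_k$. Properties (Q1) and (Q2) and concavity give $\alpha_{t_\tau}\leq\alpha_{u_{i\tau}}$ and $\omega_\tau\leq\omega_{u_{i\tau}}$. As the slack of the new plan is at least $\Delta$,
\[
\Delta\leq F_{t_\tau}+G_\tau+\sum_{i\in N}\big(g_{iu_{i\tau}}+\mu\,\omega_{u_{i\tau}}b_{iu_{i\tau}}\big).
\]
Sum over $\tau$, and collect the terms that come from each original plan $t$. If $t$ is a leader, then by (Q3) its $F$ and $g$ terms are exactly $F_t+\sum_{i\in R_t}g_{it}$, which is at most $\ell_t$ by (\ref{eq:split}). If $t$ is not a leader, then $F_t$ does not appear, and its $g$ terms total at most $\ell_t$ by (\ref{eq:subset}). In both cases its remaining terms total at most $G_t+\omega_tb_t=B_t$. This proves (\ref{eq:concave}).
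\end{proof}

For instance, with concave bills the payments $\mu_j\Delta_j/\max\{1,\sum_{k\in M}\mu_k\}$ always extend to a core allocation.

We close the section with the two examples that complete the proof. Say that retailer $i$ has a \emph{rigid demand} $\delta_i$, with $0<\delta_i\leq\overline q_{iM}$, if $p_i(q)=H\min\{1,2-q/\delta_i\}$, where $H>\max_jw_j(0)$. Its revenue decreases beyond $\delta_i$. Below $\delta_i$, additional sales earn $H$ per unit and raise a bill by at most $\max_jw_j(0)$ per unit. Hence, if all demands are rigid, $v(R,S)$ is $H\delta(R)$ minus the least cost at which $(R,S)$ can meet the demands of $R$.

\begin{example}[(LB) is necessary]\label{ex:LB}\rm
Fix $k\in M$, let $\theta=1-\mu_k$, and take $0<\varepsilon<1/2$. Define
\begin{align*}
C_k(q)&=\theta\min\{q,1\}, & W_k(q)&=\min\{q/\varepsilon,1\},\\
C_j(q)&=\theta\min\{q/\varepsilon,1\}, & W_j(q)&=C_j(q)/(1-\mu_j)\qquad(j\neq k).
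\end{align*}
Three retailers have rigid demands $\varepsilon$, $\varepsilon$ and $1$. Retailer 1 has quota $\varepsilon$ with each $j\neq k$ and quota $0$ with $k$. Retailer 2 has quota $\varepsilon$ with $k$ and quota $0$ with the others. Retailer 3 has quota $1$ with everyone. The bills are concave and the Lerner indices are the prescribed ones.

Let $E=H(1+2\varepsilon)$. The grand coalition pays $\theta$, so $V=E-\theta$. The coalition $(N,M\setminus\{k\})$ must produce at least $\varepsilon$ and buy at least $\varepsilon$ from $k$, so it pays $\theta+1$. Thus $\Delta_k=1$. Now consider three coalitions.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$R$ & $S$ & cost at most\\
\hline\hline
$\{1,3\}$ & $M\setminus\{k\}$ & $\theta$\\ \hline
$\{2,3\}$ & $\emptyset$ & $1$\\ \hline
$\{1,2\}$ & $M$ & $2\theta\varepsilon$\\ \hline
\end{tabular}
\end{center}

Supplier $k$ appears once and every other firm twice. Adding the three core constraints gives $2V-y_k\geq2E-\theta-1-2\theta\varepsilon$, that is,
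\[
y_k\leq\mu_k+2\theta\varepsilon.
\]
If $s_k>\mu_k$, then $s$ is not stable for small $\varepsilon$, whatever the other shares are.
\end{example}

\begin{example}[(TB) is necessary]\label{ex:TB}\rm
Let $C_j(q)=\min\{q,m-1\}$ and $W_j(q)=q/(1-\mu_j)$ for all $j$. One retailer has quota $1$ with each supplier. Take $0<\varepsilon<1$ and $H>\max_jw_j(0)$. The selling price is $1+\min\{H,\varepsilon/q\}$ on $[0,m]$, with value $1+H$ at $0$, and then falls linearly to reach $0$ at $m+1$. Again the bills are concave and the indices are the prescribed ones.

Selling $m$ units shows that $V\geq1$. If a supplier is left out, every unit costs at least $1$, so the profit is at most $\varepsilon$. Hence $\Delta_j\geq(1-\varepsilon)V$ for all $j$. In the core $y(M)\leq V$, so stable shares satisfy $s(M)\leq1/(1-\varepsilon)$. If $s(M)>1$, this fails for small $\varepsilon$.
\end{example}

\section{Compensation of suppliers with arbitrary discounts}

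A unit price that falls linearly to a positive floor, as in the examples of Guardiola et al. (2023), does not give a concave bill. We now drop concavity. The following example shows that (LB) and (TB) are then no longer sufficient.

\begin{example}\label{ex:nonconcave}\rm
Let $m=2$ and $0<\theta\leq1/6$. Define
\[
C_1(q)=\min\{4q,\max\{4,2q\}\},\qquad W_2(q)=\min\{2q,2\},
\]
together with $W_1=C_1/\theta$ and $C_2=\theta W_2$. Both indices equal $1-\theta\geq5/6$. Three retailers have rigid demand $1$, and all quotas are $1$ except $\overline q_{12}=0$.

The grand coalition pays $2\theta$. The coalition $(N,\{1\})$ pays $6$, because $C_1(3-b)+W_2(b)=6$ for all $b\in[0,2]$. So $\Delta_2=6-2\theta$. The coalitions $(\{1,2\},\{1\})$, $(\{1,3\},\{1\})$ and $(\{2,3\},\emptyset)$ pay at most $4$, $4$ and $2$. Adding their core constraints gives $2(V-y_2)\geq6H-10$, and therefore
\[
y_2\leq5-2\theta<\tfrac56\Delta_2\leq\mu_2\Delta_2.
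\]
The shares $(0,\mu_2)$ satisfy (LB) and (TB) but are not stable.
\end{example}

Without concavity, the bounds (\ref{eq:tangent}) are unavailable. Instead we keep one plan intact, so that its volume secures the unit cost, and we add the missing retailers to it.

Fix a cover without $k$. For $i\in R_t$, define
\begin{align*}
f_{it}&=w_k(b_t)\,b_{it},\\
d_{it}&=\rho_i(z_{it})+\big(\hat c(a_t)-\lambda_t\big)a_{it}+\big(w_k(b_t)-\lambda_t\big)b_{it}.
\end{align*}
These are the parts of the bill and of the slack that we attribute to retailer $i$. We have $\lambda_t\leq\hat c(a_t)$ and $\lambda_t\leq c_k(b_t)\leq(1-\mu)w_k(b_t)$. Together with Lemma \ref{lem:cre}, this gives
\begin{equation}\label{eq:parts}
d_{it}\geq\mu f_{it}\geq0,\qquad\sum_{i\in R_t}d_{it}\leq\sigma_t,\qquad\sum_{i\in R_t}f_{it}=B_t.
\end{equation}

\begin{lemma}\label{lem:complete}
Let $t$ be a plan of a cover without $k$. For each $i\notin R_t$, let $u(i)$ be a plan of the cover that contains $i$ and has $a_{u(i)}\leq a_t$. Put $u(i)=t$ for $i\in R_t$. If $\overline B\geq B_{u(i)}$ for all $i\in N$, then
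\[
\Delta\leq\sigma_t+\sum_{i\notin R_t}d_{iu(i)}+\Big(\overline B-\mu\sum_{i\in N}f_{iu(i)}\Big)^+.
\]
\end{lemma}

\begin{proof}
We form a plan for $(N,M\setminus\{k\})$. The members of $R_t$ keep their orders. Each other retailer $i$ scales down its order in $u(i)$ to a total $z_i'$ that attains the maximum in the definition of $\rho_i(z_{iu(i)})$. For all $i\in N$, write the new sales as $z_i'=a_i'+b_i'$, with $b_i'$ bought from $k$, and let $a'$ and $b'$ be the totals. The slack of this plan, which is at least $\Delta$, equals
\[
\sum_{i\in N}\big(\pi_i-r_i(z_i')+\lambda_{u(i)}z_i'\big)+\Big[\hat C(a')-\sum_{i\in N}\lambda_{u(i)}a_i'\Big]+\Big[W_k(b')-\sum_{i\in N}\lambda_{u(i)}b_i'\Big].
\]
In the first sum, the term of each $i\notin R_t$ is at most $\rho_i(z_{iu(i)})$, because $\lambda_{u(i)}\leq\lambda$. Since $a'\geq a_t\geq a_{u(i)}$, the first bracket is at most $\sum_{i\in N}(\hat c(a_{u(i)})-\lambda_{u(i)})a_{iu(i)}$. For the second bracket, let
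\[
A=\sum_{i\in N}\big(w_k(b_{u(i)})-\lambda_{u(i)}\big)b_{iu(i)}\geq\mu\sum_{i\in N}f_{iu(i)}.
\]
If $b'\geq b_{u(i)}$ for all $i$, that bracket is at most $A$. Otherwise it is at most $W_k(b')\leq\overline B$, because $W_k$ is nondecreasing. In both cases it is at most $A+(\overline B-A)^+$.

Add the three bounds. Apart from $(\overline B-A)^+$, the terms of the members of $R_t$ total $\sigma_t$, and the terms of each $i\notin R_t$ total $d_{iu(i)}$.
\end{proof}

The next theorem shows that the Lerner bound survives unchanged if the total bound is tightened.

\begin{theorem}\label{th:general}
In any MRS-situation, shares $s\in\mathbb R_+^M$ are stable if one of the following conditions holds:
\begin{description}
\item[(i)] $s_j\leq\mu_j$ for all $j$, and $s(M)\leq\gamma:=1-1/\sqrt2$;
\item[(ii)] $s_j<\mu_j$ for all $j$, and $\displaystyle\sum_{j\in M}\frac{s_j\mu_j}{\mu_j-s_j}\leq1$.
\end{description}
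Condition (ii) holds whenever $s_j\leq\mu_j/2$ for all $j$ and $s(M)\leq1/2$.
\end{theorem}

\begin{proof}
The last assertion follows from $\mu_j/(\mu_j-s_j)\leq2$. We apply Lemma \ref{lem:criterion}, with $h_j=s_j/\gamma$ in case (i) and $h_j=s_j\mu_j/(\mu_j-s_j)$ in case (ii). In both cases $h(M)\leq1$. Fix an $L$-cover without $k$. We may assume $s_k>0$, since otherwise (\ref{eq:criterion}) is trivial.

\medskip\noindent(i) Number the plans and choose $t_\tau$ and $u_{i\tau}$ as in Lemma \ref{lem:queue}. Let $f_{it}^*=f_{it}$ and $B_t^*=B_t$ if $t\geq1$, and let both be $0$ if $t\leq0$. Put $B^*=\sum_{\tau=1}^LB_\tau\leq B$. For each round $\tau$, define
\[
D_\tau=\sigma_{t_\tau}-s_kB^*_{t_\tau}+\sum_{i\notin R_{t_\tau}}\big(d_{iu_{i\tau}}-s_kf^*_{iu_{i\tau}}\big),\qquad
\Lambda_\tau=\sum_{i\notin R_{t_\tau}}f^*_{iu_{i\tau}}.
\]
By (\ref{eq:parts}), the numbers $d_{it}-s_kf_{it}^*$ are nonnegative, and their sum over $i\in R_t$ is at most $\sigma_t-s_kB_t^*$. Each plan leads at most once and is used at most once by each retailer. Hence $D_\tau\geq0$ and
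\begin{equation}\label{eq:twice}
\sum_{\tau=1}^LD_\tau\leq2\sum_t(\sigma_t-s_kB_t^*)=2(\ell+\mu B-s_kB^*).
\end{equation}
By (Q1) and (Q2), Lemma \ref{lem:complete} applies with $t=t_\tau$, with $u(i)=u_{i\tau}$ for $i\notin R_{t_\tau}$, and with $\overline B=B_\tau$. The quantity subtracted from $\overline B$ there is at least $s_k(B^*_{t_\tau}+\Lambda_\tau)$. Therefore
\begin{equation}\label{eq:round}
\Delta\leq D_\tau+\max\big\{B_\tau,\ s_k(B^*_{t_\tau}+\Lambda_\tau)\big\}.
\end{equation}

Call round $\tau$ \emph{light} if $\Lambda_\tau\leq(1+\sqrt2)B_\tau$, and \emph{heavy} otherwise. In a light round the maximum in (\ref{eq:round}) equals $B_\tau$, because $B^*_{t_\tau}\leq B_\tau$ and $s_k(2+\sqrt2)\leq1$. So $\phi_\tau:=(\Delta-B_\tau)^+$ is at most $D_\tau$ in every light round.

We claim that, for each $T\leq L$, at least $2\gamma T$ of the first $T$ rounds are light. In a heavy round $\Lambda_\tau>0$, and hence $B_\tau>0$. With the convention $0/0=0$, such a round has
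\[
\sum_{i\notin R_{t_\tau}}\frac{f^*_{iu_{i\tau}}}{B_{u_{i\tau}}}\geq\frac{\Lambda_\tau}{B_\tau}>1+\sqrt2.
\]
During the first $T$ rounds each pair $(i,u)$ occurs at most once, and only the plans $u=1,\dots,T$ contribute. Each of them contributes at most $\sum_{i\in R_u}f_{iu}/B_u\leq1$. So at most $T/(1+\sqrt2)=(1-2\gamma)T$ of these rounds are heavy, as claimed.

The sequence $\phi_\tau$ is nonnegative and nonincreasing. Put $\phi_{L+1}=0$. Summation by parts and the claim give
\[
\sum_{\tau=1}^LD_\tau\geq\sum_{\tau\text{ light}}\phi_\tau\geq\sum_{T=1}^L(\phi_T-\phi_{T+1})\,2\gamma T=2\gamma\sum_{\tau=1}^L\phi_\tau\geq2\gamma(L\Delta-B^*).
\]
Combining this with (\ref{eq:twice}), we obtain
\[
s_kL\Delta\leq s_kB^*+h_k(\ell+\mu B-s_kB^*)\leq h_k\ell+\mu B,
\]
since $h_k\leq1$ and $\mu B\geq s_kB^*$. This is (\ref{eq:criterion}).

\medskip\noindent(ii) We show that, for every $\varepsilon\in(0,1)$,
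\begin{equation}\label{eq:filter}
L\Delta\leq\frac{\ell}{1-\varepsilon}+\max\Big\{\frac{\mu}{1-\varepsilon},\frac1\varepsilon\Big\}B.
\end{equation}
By continuity we may take $\varepsilon$ rational. Repeating every plan equally often multiplies $L$, $\ell$ and $B$ by the same factor, so we may assume that $\varepsilon L$ is an integer.

Delete the $\varepsilon L$ plans with the largest bills, and let $B'$ be the sum of their bills. The remaining plans form an $L'$-cover with $L'=(1-\varepsilon)L$, and each of their bills is at most $\overline B=B'/(\varepsilon L)$. Among them, select $L'$ plans with the largest values of $a_t$. A retailer who is absent from $e$ selected plans belongs to at least $e$ remaining plans that are not selected. Assign it a different one of these for each absence. Applying Lemma \ref{lem:complete} to each selected plan and using (\ref{eq:parts}), we get
\[
L'\Delta\leq\sum_{t\text{ remaining}}\sigma_t+L'\,\overline B\leq\ell+\mu(B-B')+\frac{1-\varepsilon}{\varepsilon}B'.
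\]
This implies (\ref{eq:filter}). Finally, take $\varepsilon=s_k/\mu$, so that $s_k/(1-\varepsilon)=h_k\leq1$. Multiplying (\ref{eq:filter}) by $s_k$ gives (\ref{eq:criterion}).
\end{proof}

By part (i) and Example \ref{ex:LB}, if $\mu_k\leq\gamma\approx0.29$, then the largest share that can be guaranteed to supplier $k$ is exactly $\mu_k$, even without concavity. By part (ii), the share $\mu_k/(1+\mu_k)$ can be paid to it whatever its index is. We can also identify the suppliers who can be paid at all.

\begin{corollary}\label{cor:who}
In any MRS-game, supplier $j$ has a positive payoff in some core allocation if and only if $\Delta_j>0$. The nucleolus gives a positive payoff to all such suppliers.
\end{corollary}

\begin{proof}
Necessity follows from $y_j\leq\Delta_j$. The shares $s_j=\mu_j/(2m)$ are stable by Theorem \ref{th:general}(ii), so one core allocation pays all the suppliers with $\Delta_j>0$.

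The nucleolus (Schmeidler, 1969) lies in the core, and it lexicographically maximizes the increasingly ordered vector of the differences $x(R)+y(S)-v(R,S)$. It therefore has the fewest tight constraints among core allocations. If it gave zero to a supplier with $\Delta_j>0$, its average with the allocation above would have fewer.
\end{proof}

\section{Compensation of suppliers with unbounded production}

Production is \emph{unbounded} if $\overline q_{ij}\geq q_i^*$ for all $i$ and $j$. Guardiola et al. (2023) showed that there is then an optimal supplier $k$, meaning that $v(N,\{k\})=V$, and that the core pays no supplier if two are optimal. We complete this description. In contrast with Example \ref{ex:LB}, the margins impose no restriction on the shares here.

\begin{theorem}\label{th:unbounded}
In an MRS-situation with unbounded production, at most one supplier has $\Delta_j>0$. A vector $y\in\mathbb R^M$ is the suppliers' part of a core allocation if and only if $0\leq y_j\leq\Delta_j$ for all $j$.
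\end{theorem}

\begin{proof}
The whole optimal output of the grand coalition can be ordered from a supplier $k$ whose unit cost at that output is lowest. Hence $v(N,\{k\})=V$, and $\Delta_j=0$ for $j\neq k$. The bounds on $y$ are necessary in every MRS-game.

Conversely, let $0\leq y_k\leq\Delta_k$ and $y_j=0$ for $j\neq k$. We treat $y_k$ as a fixed charge for the use of the technology of $k$. Define
\begin{align*}
\widetilde C(z)&=\min\{C_{M\setminus\{k\}}(z),\ W_k(z),\ C_M(z)+y_k\},\\
\tilde v(R)&=\max_{0\leq z_i\leq q_i^*}\Big\{\sum_{i\in R}r_i(z_i)-\widetilde C\Big(\sum_{i\in R}z_i\Big)\Big\}.
\end{align*}
Since unit prices are nonincreasing,
\[
C_{M\setminus\{k\}}(a)+W_k(b)\geq\min\{C_{M\setminus\{k\}}(a+b),\,W_k(a+b)\},
\]
and the quotas allow either source to supply the entire order. Therefore
\[
\tilde v(R)=\max\{v(R,M\setminus\{k\}),\ v(R,M)-y_k\},\qquad\tilde v(N)=V-y_k.
\]
The unit cost $\widetilde C(z)/z$ is positive, bounded and nonincreasing, and so it extends continuously to $0$. The construction of $\pi$ and the proof of the second inequality of Lemma \ref{lem:cre} use no other property of $c_M$. Applied to this unit cost, with $\tilde v(N)$ in place of $V$, they give a vector $x$ with $x(N)=\tilde v(N)$ and $x(R)\geq\tilde v(R)$ for all $R$. Since $v(R,S)$ is nondecreasing in $S$, the pair $(x,y)$ is in the core.
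\end{proof}

\begin{example}\rm
In Example 6.1 of Guardiola et al. (2023), supplier 1 is the only optimal supplier. The modified SC-allocation of that paper pays it $1004\frac6{11}$. By Theorem \ref{th:unbounded}, it can be paid any amount up to $\Delta_1=V-v(N,\{2\})$, which exceeds $1562$.
\end{example}

\section{Concluding remarks}

Wholesale prices play no part in the profit of the grand coalition, yet under quotas they determine the shares that can be guaranteed to the suppliers. With concave bills, those shares are exactly the ones that respect the Lerner indices and add up to at most one. These are worst-case guarantees, and a particular chain may allow more.

For arbitrary discounts we have not determined the exact set of guaranteed shares. Theorem \ref{th:general} and Example \ref{ex:LB} settle it when the shares add up to at most $1-1/\sqrt2$. Example \ref{ex:nonconcave} shows that this constant cannot be raised to $5/6$, and its best value is open. Also, in Sections 4 and 5 the suppliers' payments are explicit, but the retailers' payoffs come from a linear program with one constraint per coalition of retailers. A closed formula for them would be useful.

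\end{document}
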